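# Evolution of perception in Bayesian eco-evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bayesian eco-evolutionary game of Patra, Das Bairagya and Chakraborty, harvesters see a resource through a fixed noisy channel, and the channel decides whether the tragedy of the commons occurs. We ask which channel natural selection chooses when channels are inherited along with strategies. All channels earn the same equilibrium payoff in this game, but symmetric mutation between actions, at any positive rate, breaks the tie in favour of the most lopsided perception. For finitely many monotone channels, we prove that the uninvadable resource level is the median of three explicit numbers. Barring degeneracies, it belongs to the only stable fixed point. For ordered channels and rare mutation, this point attracts every interior orbit, under an extra condition when two channels coexist; an example shows that the condition cannot be dropped. The median law reverses the role of the restoration efficiency $\theta$. Let a Gaussian channel initially read the empty and the full resource correctly more often than not, and let its threshold evolve by sufficiently small substitutions over a sufficiently wide range. For every noise level and every positive mutation rate below an explicit bound, the resource then collapses if $\theta>1$ and is fully preserved if $\theta<1$.

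## I. Introduction

What counts as a scarce resource depends on who is looking at it. The standard of comparison is built into a sensory apparatus or learnt from others, so it is passed on much as behaviour is. When behaviour also changes the resource, as in eco-evolutionary games [1,2], the inheritance of that standard may decide the future of the commons.

Patra, Das Bairagya and Chakraborty [3] placed a noisy channel between a resource and its harvesters. A player calls the resource replete or depleted by comparing the channel's output with a threshold, and this perception is her type in a Bayesian game. They found that enough noise prevents the tragedy of the commons (ToC) when low-harvesters restore the resource efficiently, and causes it when they do not. Everyone in their population has the same fixed channel; non-identical channels are mentioned as a possible extension. Would a population keep a channel that protects its resource?

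At first sight selection is silent on this question. The two payoff matrices of Ref. [3] are mirror images, so a player who always takes her dominant action earns the same payoff whatever she perceives. However, an action prescribed for a rare perception is rarely tested, and copying errors accumulate in it. Channels therefore differ in their mutation load.

This mechanism is known in population genetics. Kawecki [4] and Kawecki, Barton and Fry [5] showed that habitat-specific mutations favour specialists, and Van Dyken and Wade [6] quantified the weakening of selection on conditionally expressed genes. Within evolutionary game theory, the nearest studies concern mutation under environmental feedback without a channel [7], competition between forecasting and myopic players [8], and evolving perceptions of costs and benefits [9]. It is also known that selection can minimize a resource [10] or drive a population to extinction [11].

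What is new here is that the "habitats" are perceptions, whose frequencies are regulated by the resource. Selection makes the commoner perception commoner still, and the resource then moves until the old frequencies are restored. Selection can thus keep pushing in the same direction until the resource is empty or full. We find the stable state of this feedback for any generic finite family of channels and all admissible payoffs, mutation rates and time scales. We then deduce the fate of the commons under gradual evolution, and treat the global dynamics when mutation is rare.

## II. Framework

### A. The Bayesian game

An infinite well-mixed population harvests a resource of abundance $n\in[0,1]$ at a low ($L$) or a high ($H$) rate. As in Ref. [3], players with replete and depleted perceptions have the respective payoff matrices

$$
\mathsf M_r=\begin{pmatrix}R&S\\T&P\end{pmatrix},\qquad
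\mathsf M_d=\begin{pmatrix}T&P\\R&S\end{pmatrix},\qquad T>R,\quad P>S,
$$

with actions ordered as $L,H$. If a fraction $z$ of the population plays $L$, the dominant action pays $Tz+P(1-z)$ in either perception. The other action pays less by

$$
\kappa(z)=(T-R)z+(P-S)(1-z)>0 .
$$

We allow $k$ channels. A carrier of channel $i$ perceives depletion with probability $\omega_i(n)$. Throughout, each $\omega_i:[0,1]\to(0,1)$ is smooth and satisfies $\omega_i'<0$. The leading example is the Gaussian channel of Ref. [3], with threshold $n_c\in(0,1)$ and noise $\sigma>0$:

$$
\omega(n;n_c)=\frac{\int_0^{n_c}e^{-(s-n)^2/2\sigma^2}ds}{\int_0^{1}e^{-(s-n)^2/2\sigma^2}ds}. \tag{1}
$$

It increases with $n_c$, and $\partial_n\omega=\sigma^{-2}\operatorname{Cov}(\mathbf 1_{s<n_c},s)<0$.

### B. The eco-evolutionary dynamics with heritable channels

A strategy $ab\in\{LL,LH,HL,HH\}$ prescribes $a$ in the depleted perception and $b$ in the replete one. Let $X_{i,ab}$ be the frequency of players with channel $i$ and strategy $ab$. The carriers of channel $i$ form *lineage* $i$, of frequency $w_i=\sum_{ab}X_{i,ab}$. Then

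$$
z=\sum_{i,ab}X_{i,ab}\left[\omega_i\mathbf 1_{a=L}+(1-\omega_i)\mathbf 1_{b=L}\right].
$$

A player takes her dominated action with probability $\ell_{i,ab}=\omega_i\mathbf 1_{a=H}+(1-\omega_i)\mathbf 1_{b=L}$, whose population mean we call $\bar\ell$.

Channels are inherited faithfully, while each letter of a strategy flips at rate $\mu$. Writing $\bar a$ for the action opposite to $a$, we obtain

$$
\dot X_{i,ab}=\kappa(z)(\bar\ell-\ell_{i,ab})X_{i,ab}+\mu\left(X_{i,\bar ab}+X_{i,a\bar b}-2X_{i,ab}\right), \tag{2a}
$$

$$
\dot n=\epsilon\,n(1-n)(z-q),\qquad q=\frac1{1+\theta}. \tag{2b}
$$

Here $\theta>0$ is the ratio of restoration by a low-harvester to degradation by a high-harvester, and $\epsilon>0$ is arbitrary.

For $k=1$ and $\mu=0$ this is the system of Ref. [3], with a factor $1+\theta$ absorbed into $\epsilon$. Its outcome depends on the error odds

$$
\Omega_0=\frac{1-\omega(0)}{\omega(0)},\qquad \Omega_1=\frac{\omega(1)}{1-\omega(1)} .
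$$

The resource is exhausted (*collapsing ToC*) if $\Omega_0>\theta$, and it fills up (*prevention of ToC*) if $\Omega_1>1/\theta$. If both inequalities are reversed, it settles in between (*component ToC*).

## III. Analyzing the evolution of perception

Hold $n$ and $z$ fixed, and put $\gamma(s)=\sqrt{s^2+4\mu^2}$. At mutation–selection balance, a lineage with $\omega_i(n)=p$ has a growth rate, up to a common constant, and a share of low-harvesters given by

$$
\Lambda(p)=\frac{\gamma(\kappa p)+\gamma(\kappa(1-p))-\kappa}{2}-2\mu,\qquad
Z(p,\kappa)=\frac12+\frac{\gamma(\kappa p)-\gamma(\kappa(1-p))}{2\kappa} \tag{3}
$$

(see Appendix A). For $\mu>0$, $\Lambda$ is strictly convex and symmetric about $1/2$. The fittest lineage is therefore the most *lopsided* one, that with the largest $|\omega_i(n)-1/2|$.

A single lineage holds the resource at an interior level when $Z(p,\kappa(q))=q$. The solution is

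$$
p^*=\frac12+\Big(q-\frac12\Big)\sqrt{1+\frac{4\mu^2}{\kappa(q)^2\,q(1-q)}}. \tag{4}
$$

It equals $q$ at $\mu=0$. It lies in $(0,1)$ exactly when

$$
\mu<\mu_c\equiv\frac{\theta\,\kappa(q)}{|\theta^2-1|},
$$

with $\mu_c=\infty$ for $\theta=1$.

For a continuous strictly decreasing $F$ on $[0,1]$, let $N[F]$ be $0$ if $F(0)\le0$, be $1$ if $F(1)\ge0$, and be the zero of $F$ otherwise. Put

$$
\omega_-=\min_i\omega_i,\qquad \omega_+=\max_i\omega_i,\qquad B=\omega_-+\omega_+-1 .
$$

We call the lineages attaining $\omega_-$ and $\omega_+$ the *optimists* and the *pessimists*. Define

$$
n_\pm=N[\omega_\pm-p^*],\qquad n_b=N[B],\qquad n^*=\operatorname{median}(n_-,n_b,n_+). \tag{5}
$$

Thus $n_-$ and $n_+$ are the lowest and highest levels that any one channel sustains alone. At an interior $n_b$, optimists and pessimists are equally lopsided.

A fixed point is *uninvadable* (saturated, in the language of Ref. [12]) if every lineage present maximizes $\Lambda(\omega_i(n))$ over all $k$ channels, and if $z\le q$ when $n=0$ and $z\ge q$ when $n=1$. A family of $k\ge2$ channels is *nondegenerate* if:

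- the numbers $\omega_i(n^*)$ are distinct;
- at most one of $\omega_--p^*$, $B$ and $\omega_+-p^*$ vanishes at $n^*$, and none does if $n^*\in\{0,1\}$.

**Theorem 1 (median law).** *Let $\mu>0$. System (2) has an uninvadable fixed point, every such point has $n=n^*$, and all other fixed points are unstable. For a nondegenerate family, the uninvadable fixed point is unique, is described by Table I, and is linearly asymptotically stable.*

TABLE I. The stable fixed point of a nondegenerate family.

| Condition | Surviving lineages | Resource level |
|---|---|---|
| $B(n^*)<0$ | optimists | $n_-$ |
| $B(n^*)=0$ | optimists and pessimists | $n_b$ |
| $B(n^*)>0$ | pessimists | $n_+$ |

The proof occupies Appendices A and B. We now draw the consequences for the commons.

### A. Collapsing ToC ($\theta>1$)

To model gradual evolution, take a *ladder* of channels with $\omega_1<\dots<\omega_k$ on $[0,1]$, such as Gaussian channels with a common $\sigma$ and increasing thresholds. Rung $j$ alone sustains the level $n_j=N[\omega_j-p^*]$, which is nondecreasing in $j$.

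As is usual in adaptive dynamics [13], new channels arrive one at a time. In each *trial*, a neighbour of the resident rung is introduced, and the system is moved to the uninvadable fixed point of the two channels. Every neighbour of a lasting resident is eventually tried. Section III D derives this outcome of a trial from Eq. (2) for small $\mu$ and generic ladders.

**Theorem 2 (shifting baseline).** *Let $\theta>1$ and $0<\mu<\mu_c$. Start at a rung $j_0$ with $\omega_{j_0}(1)<1/2$, and suppose that all steps satisfy*

$$
\omega_{j+1}-\omega_j<1-2\max\{q,\omega_{j_0}(1)\}\quad\text{on }[0,1]. \tag{6}
$$

*Then every trial leaves only the lower of the two channels. The population descends to rung 1, and the steady resource level never rises. The final level is $0$ if $\omega_1(0)\le p^*$.*

*Proof.* Put $\bar p=\max\{q,\omega_{j_0}(1)\}$, and consider a pair $j,j+1$ with $j\le j_0$. If $n_j<1$, then $\omega_j(n_j)\le p^*\le q$. If $n_j=1$, then $\omega_j(n_j)\le\omega_{j_0}(1)$. In both cases $\omega_j(n_j)\le\bar p$, so Eq. (6) gives

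$$
B(n_j)<2\bar p+(1-2\bar p)-1=0 .
$$

Hence $n_b\le n_j=n_-$ and $n^*=n_j$. Channel $j$ is strictly the more lopsided at this level, so by Theorem 1 it alone survives. ∎

For Gaussian channels with any fixed $\sigma$, Eq. (6) holds once the thresholds are closely spaced. Also, $\omega(0;n_c)\to0<p^*$ as $n_c\to0$. A fine ladder that extends low enough therefore ends in collapse, even if the resource starts out full.

The reason is as follows. When $\theta>1$, a minority of low-harvesters suffices to hold the resource steady, so depletion is the rarer perception. A mutant who perceives it still more rarely carries less load and takes over. The resource then falls until depletion is perceived with probability $p^*$ again. As long as $0<n_j<1$, each successive resident thus perceives depletion exactly as often as its ancestors did, although the stock keeps shrinking. This resembles the shifting baselines that Pauly described in fisheries [14].

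A restriction on the step is necessary. If $0<n_j<1$ and $\omega_{j+1}(n_j)-\omega_j(n_j)>1-2p^*$, then $B(n_j)>0$ and the upper neighbour invades. The bound $1-2q$ in Eq. (6) is therefore sharp as $\mu\to0$.

### B. Prevention of ToC ($\theta<1$)

Exchange the two actions and the two perceptions, and replace $n$, $q$, $\omega_i(n)$ and $\kappa(z)$ by $1-n$, $1-q$, $1-\omega_i(1-n)$ and $\kappa(1-z)$. This preserves the form of Eq. (2) and sends $\theta$ to $1/\theta$. Theorem 2 then reads as follows.

*Let $\theta<1$, $0<\mu<\mu_c$ and $\omega_{j_0}(0)>1/2$, and let all steps be smaller than $2\min\{q,\omega_{j_0}(0)\}-1$. Then the population climbs to rung $k$, and the final resource level is $1$ if $\omega_k(1)\ge p^*$.*

The two conditions on the initial channel are $\Omega_1<1$ and $\Omega_0<1$. Both hold for $n_c=1/2$ and any $\sigma$. If such a channel is held fixed, the criteria of Ref. [3] allow collapse only for $\theta<1$ and prevention only for $\theta>1$. If its threshold evolves on a fine and wide enough ladder, we obtain collapse for $\theta>1$ and prevention for $\theta<1$.

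### C. Component ToC

The same direction of selection applies to any perceptual trait, including the noise level. Take two channels, not necessarily ordered, that differ everywhere by less than $|1-2q|$ and separately sustain levels $0<n_1<n_2<1$. If $\theta>1$, then $B(n_1)<2p^*-2q\le0$, and the channel sustaining *less* resource wins. If $\theta<1$, the other one wins.

For instance, Ref. [3] shows that erasing the signal with probability $e$, which replaces $\omega$ by $(1-e)\omega+en_c$, can prevent the ToC when $n_c>q$. An interior level solves

$$
\omega(n)=n_c+\frac{p^*-n_c}{1-e}.
$$

For $\theta>1$ and $n_c>q$, this level does rise with $e$. A small increase in erasure is consequently selected against.

Wide variation behaves differently from small steps. Take Gaussian channels with a common $\sigma$ and extreme thresholds $n_c$ and $1-n_c$. Since $\omega(n;1-n_c)=1-\omega(1-n;n_c)$, we have $n_b=1/2$. If $0<\mu<\mu_c$ and $n_c$ is small enough that $\omega(1/2;n_c)<\min\{p^*,1-p^*\}$, the middle row of Table I applies. The stable state contains only the two extreme lineages, and the resource stands at exactly $1/2$. Within this regime, $\theta$ affects the proportions of the two lineages but not the resource.

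### D. Global stability

Theorem 1 does not exclude attractors other than fixed points. For rare mutation we can do so.

**Theorem 3.** *Let $\omega_1<\dots<\omega_k$ on $[0,1]$ be nondegenerate at $\mu=0$, that is, with $p^*=q$. If $B(n^*)=0$ at $\mu=0$, assume also that*

$$
\omega_1(0)>q\ \text{ in case } T-R<P-S,\qquad \omega_k(1)<q\ \text{ in case } T-R>P-S. \tag{7}
$$

*Then there is $\mu_0>0$ such that, for $0<\mu<\mu_0$, every orbit with all $w_i(0)>0$ and $0<n(0)<1$ converges to the fixed point of Theorem 1.*

The proof, in Appendix C, assumes nothing about the speed $\epsilon$ of the resource. Condition (7) is empty when $T-R=P-S$.

The pairs tried in Secs. III A and III B have $B(n^*)\ne0$ at $\mu=0$, by the proof of Theorem 2. They are nondegenerate if no $\omega_j(0)$ or $\omega_j(1)$ equals $q$. For such ladders and small $\mu$, every trial started with $0<n<1$ therefore converges to the stated outcome, for all admissible payoffs.

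When two lineages coexist, condition (7) cannot simply be omitted. An oscillating ToC in the sense of Ref. [1] may then occur alongside the stable fixed point.

**Proposition 4.** *Let $k=2$, $\omega_1(0)<q<\omega_2(1)$ and $B(0)>0>B(1)$. Put $\psi(p)=\kappa(p)|p-q|$, and suppose that*

$$
\varrho\equiv\frac{\psi(\omega_1(0))\,\psi(\omega_2(1))}{\psi(\omega_2(0))\,\psi(\omega_1(1))}>1 .
$$

*For all small $\mu>0$, the orbits from a nonempty open set have $\liminf n=0$ and $\limsup n=1$.*

The proof is in Appendix D. As an example, take $\theta=1$, $T-R=1$, $P-S=0.01$, $\omega_1=0.25-0.2n$ and $\omega_2=0.86-0.02n$. Then $\varrho>2$.

## IV. Conclusions

We have shown that, once strategies are copied with errors, the Bayesian eco-evolutionary game selects among its own information channels. It favours lopsided perception, and the resulting resource level obeys the median law (5). Under gradual evolution, efficient restoration makes depletion the rarer perception, and the threshold drifts down until the resource is gone. Sufficiently wide variation in thresholds can instead hold the resource at an interior level.

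Two limitations should be kept in mind. First, we have used the mirror-image payoffs of Ref. [3], symmetric mutation and an infinite population. Since

$$
\Lambda(p)=-2\mu+\frac{\mu^2}{\kappa p(1-p)}+O(\mu^4),
$$

selection on perception is weak when mutation is rare. A direct cost of a channel, or drift in a small population, could then outweigh it.

Second, global convergence is proved only for small $\mu$. For larger $\mu$, Theorem 2 describes the succession of uninvadable fixed points, and we have not ruled out other attractors.

## Appendix A: Uninvadable fixed points

Consider a lineage present at a fixed point. Its vector $(X_{i,ab})_{ab}$ is a nonnegative eigenvector, with eigenvalue $-\kappa\bar\ell$, of the Kronecker sum of the two matrices

$$
\begin{pmatrix}-\mu&\mu\\ \mu&-s-\mu\end{pmatrix},\qquad s=\kappa\omega_i\quad\text{and}\quad s=\kappa(1-\omega_i),
$$

where the dominant action is listed first. By the Perron–Frobenius theorem, it is the product of their Perron vectors. Each matrix has Perron value $(\gamma(s)-s)/2-\mu$ and gives the dominant action the frequency $(1+M)/2$, where

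$$
M(s)=\frac{\gamma(s)-2\mu}{s}\in(0,1),\qquad s(1-M^2)=4\mu M,\qquad sM'(s)=\frac{2\mu M}{\gamma}. \tag{A1}
$$

Equation (3) follows. Conversely, any mixture of such product vectors with equal $\Lambda$ and a self-consistent $z$ is stationary for Eq. (2a).

The Jacobian at a fixed point is block triangular. An absent lineage $j$ contributes a block with leading eigenvalue $\Lambda(\omega_j)-\Lambda(\omega_i)$, where $i$ is any lineage present. If $n\in\{0,1\}$, the resource contributes the eigenvalue $\epsilon(1-2n)(z-q)$. Fixed points that are not uninvadable are therefore unstable.

Since $\gamma'$ is odd and strictly increasing, $Z(\cdot,\kappa)$ is an increasing bijection from $\mathbb R$ to $(0,1)$. With $\gamma_1=\gamma(\kappa p)$ and $\gamma_2=\gamma(\kappa(1-p))$, we have

$$
\gamma_1-\gamma_2=\kappa(2Z-1),\qquad \gamma_1^2-\gamma_2^2=\kappa^2(2p-1),\qquad 2(\gamma_1^2+\gamma_2^2)=\kappa^2[1+(2p-1)^2]+16\mu^2 .
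$$

Eliminating $\gamma_1$ and $\gamma_2$ gives Eq. (4).

**Self-consistency.** For fixed $w$ and $n$, the equation $z=\sum_iw_iZ(\omega_i,\kappa(z))$ has exactly one solution, and

$$
\operatorname{sgn}(z-q)=\operatorname{sgn}\Big[\sum_iw_iZ(\omega_i,\kappa(q))-q\Big]. \tag{A2}
$$

The right side of the equation lies in $(0,1)$, so it suffices to show that its slope is less than $1$ at every solution. As $\kappa$ is affine and positive on $[0,1]$,

$$
-\frac1{1-z}<K\equiv\frac{\kappa'}{\kappa(z)}<\frac1z. \tag{A3}
$$

Now $2Z=1+pM(\kappa p)-(1-p)M(\kappa(1-p))$, and $0<sM'<M$. If $K\ge0$, the slope is thus at most

$$
\frac K2\sum_iw_i\omega_iM(\kappa\omega_i)\le \frac{Kz}{2}<1 .
$$

If $K<0$, the same argument applies with $1-\omega_i$ and $1-z$.

**Location.** Let $F$ be the pointwise median of $\omega_--p^*$, $B$ and $\omega_+-p^*$, so that $n^*=N[F]$. Suppose that an uninvadable fixed point has $n<n^*$. Then $z\le q$ and $F(n)>0$.

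The latter inequality means that either $\omega_->p^*$, or $\omega_+>p^*$ and $B>0$. In the second case, only lineages with $\omega_i=\omega_+$ can be present. In both cases, then, all lineages present have $\omega_i>p^*$, and Eq. (A2) gives $z>q$, a contradiction. The case $n>n^*$ is symmetric.

**Existence and uniqueness.** Set $n=n^*$. If $B=0$ and $\omega_-\le p^*\le\omega_+$, mix optimists and pessimists so that $z=q$. Otherwise, take one most lopsided lineage $i$. In this case $\omega_i-p^*$ has the sign of $F(n^*)$, and so does $z-q$. Either construction gives an uninvadable fixed point.

For a nondegenerate family with $B(n^*)\neq0$, the most lopsided lineage is unique, and it determines $z$. If $B(n^*)=0$, then $n^*$ is interior and $\omega_-<p^*<\omega_+$. The equation $z=q$ then determines two positive weights. This gives uniqueness and Table I.

## Appendix B: Linear stability

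Consider the uninvadable fixed point of a nondegenerate family. The blocks of absent lineages are stable, as is the resource eigenvalue when $n^*\in\{0,1\}$.

Within a lineage that is present, let $(1+M_d)/2$ and $(1+M_r)/2$ be the frequencies of the dominant action in the two letters. Let $D$ be the covariance of $\mathbf 1_{a=L}$ and $\mathbf 1_{b=L}$. Put $p_d=\omega_i$ and $p_r=1-\omega_i$. Equation (2a) gives

$$
\dot D=-(\kappa p_dM_d+\kappa p_rM_r+4\mu)D .
$$

These directions are stable too, so we may set $D=0$. Each letter then obeys

$$
\dot M=\tfrac12\kappa p(1-M^2)-2\mu M .
$$

The lineage has low-harvester share $(1+p_dM_d-p_rM_r)/2$ and growth rate $\kappa(p_dM_d+p_rM_r-1)/2$.

At the fixed point, all survivors have the same unordered pair $\{p_d,p_r\}=\{p_1,p_2\}$, with $p_1>p_2$. Pessimists have $p_d=p_1$, and optimists have $p_d=p_2$. Call their weights $w_+$ and $w_-$; one of them may be zero. Write

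$$
M_j=M(\kappa p_j),\qquad \gamma_j=\gamma(\kappa p_j)>2\mu,\qquad \Gamma=\gamma_1-\gamma_2 .
$$

Suppose that the remaining block has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Define

$$
h_j=\frac{\mu M_j}{\lambda+\gamma_j},\qquad
\mathcal G=\frac{M_1+M_2}2+h_1+h_2,\qquad
\mathcal A=\frac{M_1-M_2}2+h_1-h_2 .
$$

By Eq. (A1), the value of $\mathcal A$ at $\lambda=0$ is $\mathcal A_0=[\gamma'(\kappa p_1)-\gamma'(\kappa p_2)]/2\in(0,1/2)$. Also by Eq. (A1), the eigenvector satisfies $p\,\delta M=2h\,(\delta p+pK\delta z)$ for each letter. With $\xi=\log(w_+/w_-)$ and $\delta\omega_\pm=\omega_\pm'\delta n$, it follows that

$$
\begin{aligned}
\delta z&=\mathcal G\,(w_+\delta\omega_++w_-\delta\omega_-)+K(w_+-w_-)(p_1h_1-p_2h_2)\,\delta z+\frac{w_+w_-\Gamma}{\kappa}\,\delta\xi,\\
\lambda\,\delta\xi&=\kappa\mathcal A\,(\delta\omega_++\delta\omega_-).
\end{aligned} \tag{B1}
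$$

There is no $\delta z$ in the second line, because a change of $\kappa$ affects both growth rates equally. If only one lineage survives, $\xi$ is omitted.

Write

$$
1-K(w_+-w_-)(p_1h_1-p_2h_2)=1-\frac{u}{\lambda+\gamma_j}+\frac{u'}{\lambda+\gamma_{j'}}, \tag{B2}
$$

where $\{j,j'\}=\{1,2\}$, $u'\ge0$ and $u=|K|\,|w_+-w_-|\,p_j\mu M_j$. If $u>0$, the index $j$ labels the depleted letter of the majority lineage when $K>0$, and its replete letter when $K<0$. Accordingly, $z$ or $1-z$ is at least $|w_+-w_-|\,p_j(1+M_j)/2$. Equation (A3) now gives

$$
u\le\frac{2\mu M_j}{1+M_j}<\mu. \tag{B3}
$$

If $n^*\in\{0,1\}$, only one lineage survives and $\delta n=0$. Expression (B2) has positive real part, so $\delta z=0$ and the eigenvector vanishes.

Let $n^*$ be interior, so that $\lambda\,\delta n=\epsilon n^*(1-n^*)\delta z$. If $\lambda=0$, then $\delta z=0$. Equation (B1) forces $\delta n=0$, through $\mathcal A_0>0$ for two survivors and $\mathcal G>0$ for one. The eigenvector again vanishes.

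Hence $\lambda\ne0$. A nonzero eigenvector then has $\delta z\ne0$, and Eq. (B1) becomes

$$
\lambda\Big(1-\frac{u}{\lambda+\gamma_j}+\frac{u'}{\lambda+\gamma_{j'}}\Big)
+E\Big(\bar M+\frac{r_0}{\lambda}+\frac{r_1}{\lambda+\gamma_1}+\frac{r_2}{\lambda+\gamma_2}\Big)=0. \tag{B4}
$$

The second bracket is the partial fraction expansion of $\mathcal G+\beta\Gamma\mathcal A/\lambda$, with

$$
E=\epsilon n^*(1-n^*)\sum_\pm w_\pm|\omega_\pm'|>0,\qquad
\beta=\frac{w_+w_-\sum_\pm|\omega_\pm'|}{\sum_\pm w_\pm|\omega_\pm'|}\in[0,1),\qquad \bar M=\frac{M_1+M_2}2,
$$

$$
r_0=\beta\Gamma\mathcal A_0,\qquad r_1=\mu M_1\Big(1-\frac{\beta\Gamma}{\gamma_1}\Big),\qquad r_2=\mu M_2\Big(1+\frac{\beta\Gamma}{\gamma_2}\Big).
$$

All three residues are nonnegative. Multiplying Eq. (B4) by $\Pi=(\lambda+\gamma_j)/(\lambda+\gamma_j-u)$ gives

$$
\lambda+\frac{u'\lambda\,\Pi}{\lambda+\gamma_{j'}}
+E\Big(\bar M+\frac{r_0\gamma_j}{(\gamma_j-u)\lambda}+\frac{\tilde r}{\lambda+\gamma_j-u}+\frac{r_{j'}\Pi}{\lambda+\gamma_{j'}}\Big)=0, \tag{B5}
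$$

where $\tilde r=u\bar M+r_j-ur_0/(\gamma_j-u)$. We show that every term has nonnegative real part. Three terms need attention.

1. We may take $\operatorname{Im}\lambda\ge0$. Then $\lambda/(\lambda+\gamma_{j'})$ has argument in $[0,\pi/2]$, while $\Pi$ has argument in $[-\pi/2,0]$. Their product has nonnegative real part.

2. The reciprocal of $\Pi/(\lambda+\gamma_{j'})$ is $\lambda+\gamma_{j'}-u-u(\gamma_{j'}-\gamma_j)/(\lambda+\gamma_j)$. Its real part is at least $\min\{\gamma_{j'}-u,\ \gamma_{j'}(1-u/\gamma_j)\}>0$.

3. We have $\tilde r\ge0$. If $j=2$, Eq. (B3) gives $\gamma_2-u\ge\gamma_2/(1+M_2)$, so
$$
\frac{ur_0}{\gamma_2-u}\le\frac{2\mu M_2}{\gamma_2}\,\beta\Gamma\mathcal A_0\le r_2 .
$$
If $j=1$, then $u<\gamma_2$ gives $\Gamma\le\gamma_1-u$, so
$$
\frac{ur_0}{\gamma_1-u}\le u\mathcal A_0\le u\Big(\frac{M_1}2+\frac{\mu M_1}{\gamma_1}\Big)\le u\bar M+\frac{\mu M_1\gamma_2}{\gamma_1}\le u\bar M+r_1 .
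$$

The left side of Eq. (B5) therefore has real part at least $E\bar M>0$. This contradiction completes the proof of Theorem 1. ∎

## Appendix C: Global convergence

We combine the usual relative entropy [12] with a composite Lyapunov function of the kind used for singular perturbations [15].

In this appendix, $n_\pm$ and $n^*$ are evaluated at $\mu=0$. The positive constants $c$ and $C$ may change from line to line, but depend neither on small $\mu$ nor on the orbit. The symbol $o(1)$ refers to $\mu\to0$, uniformly over orbits. The time implied by "eventually" may depend on both. Differential inequalities involving absolute values hold almost everywhere.

**Step 1: Coordinates.** All $X_{i,ab}$ are positive for $t>0$. Set

$$
v_i=\frac{X_{i,LH}}{\sum_jX_{j,LH}},\quad
\rho_{i1}=\frac{X_{i,HH}}{\mu X_{i,LH}},\quad
\rho_{i2}=\frac{X_{i,LL}}{\mu X_{i,LH}},\quad
\rho_{i3}=\frac{X_{i,HL}}{\mu^2X_{i,LH}},
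$$

and $g_i=\rho_{i1}+\rho_{i2}$. Equation (2a) becomes

$$
\begin{aligned}
\dot v_i&=\mu^2v_i\Big(g_i-\sum_jv_jg_j\Big),\\
\dot\rho_{i1}&=1-\kappa\omega_i\rho_{i1}+\mu^2(\rho_{i3}-g_i\rho_{i1}),\\
\dot\rho_{i2}&=1-\kappa(1-\omega_i)\rho_{i2}+\mu^2(\rho_{i3}-g_i\rho_{i2}),\\
\dot\rho_{i3}&=g_i-\kappa\rho_{i3}-\mu^2g_i\rho_{i3},
\end{aligned} \tag{C1}
$$

with

$$
z=\frac{\sum_iv_i[\omega_i+\mu\rho_{i2}+\mu^2(1-\omega_i)\rho_{i3}]}{\sum_iv_i[1+\mu g_i+\mu^2\rho_{i3}]} .
$$

Let $s_0>0$ be a lower bound for all $\kappa\omega_i$ and $\kappa(1-\omega_i)$. If $8\mu^2\le s_0^2$, then $G_i=g_i+s_0\rho_{i3}/2$ satisfies $\dot G_i\le2-s_0G_i/2$. Every orbit thus enters the forward invariant region where all $G_i<5/s_0$. In this region,

$$
z-q=\Delta+O(\mu),\qquad \Delta\equiv\sum_iv_i\omega_i(n)-q .
$$

Since $\omega_1-q\le\Delta\le\omega_k-q$ and $\omega_i'\le-c$, Eq. (2b) eventually gives

$$
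n_--C\mu\le n\le n_++C\mu. \tag{C2}
$$

**Step 2: The lag behind mutation–selection balance.** Put $\nu=n(1-n)$, $\hat\kappa=\kappa(q+\Delta)$ and $f(p)=1/[p(1-p)]$. Define

$$
\delta=\sum_i\left(\Big|\rho_{i1}-\frac1{\hat\kappa\omega_i}\Big|+\Big|\rho_{i2}-\frac1{\hat\kappa(1-\omega_i)}\Big|\right),
$$

so that $g_i=f(\omega_i)/\hat\kappa+O(\delta)$. We have $\dot n=\epsilon\nu\Delta+O(\mu)$ and $\dot\Delta=(\sum_iv_i\omega_i')\dot n+O(\mu^2)$. Together with Eq. (C1), these give

$$
\frac{d|\Delta|}{dt}\le-c\nu|\Delta|+C\mu,\qquad \dot\delta\le-s_0\delta+C\nu|\Delta|+C\mu .
$$

A suitable positive linear combination $U$ of $\delta$ and $|\Delta|$ therefore satisfies

$$
0\le U\le C,\qquad \dot U\le-\delta-\nu|\Delta|+C\mu. \tag{C3}
$$

**Step 3: One survivor.** Suppose that $B$ has no zero in $[n_-,n_+]$. By symmetry, take $B>0$ there, so that $n^*=n_+$. On the interval (C2) we have $f(\omega_k)-f(\omega_i)\ge c$ for $i<k$. For a large fixed $C_1$ and small $\mu$,

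$$
\frac d{dt}\Big(\log\frac{v_k}{v_i}-C_1\mu^2U\Big)\ge\mu^2(c-C\mu)>0 .
$$

Thus $v\to v^*=(0,\dots,0,1)$. By Eq. (2b), eventually $n=n^*+O(\mu)$.

**Step 4: Two survivors.** Otherwise, the zero of $B$ is $n^*$. Nondegeneracy gives $0<n^*<1$ and $\omega_1(n^*)<q<\omega_k(n^*)$. Let $v^*$ be the probability vector supported on $\{1,k\}$ for which

$$
Q(n)=\sum_iv_i^*\omega_i(n)-q
$$

vanishes at $n^*$. Both $Q$ and the chord slope

$$
m(n)=\frac{f(\omega_k)-f(\omega_1)}{\omega_k-\omega_1}
$$

have the sign of $n^*-n$. Here and in Step 5, let $v_0$ be the total weight of $v$ outside the support of $v^*$. Strict convexity of $f$ gives

$$
\sum_i(v_i-v_i^*)f(\omega_i)\le m\,(\Delta-Q)-cv_0 .
$$

Consider the nonnegative function

$$
V=\sum_{i\in\{1,k\}}v_i^*\log\frac{v_i^*}{v_i}-\frac{\mu^2}{\epsilon\kappa(q)}\int_{n^*}^n\frac{m(s)\,ds}{s(1-s)}+C_2\mu^2U .
$$

Using $1/\hat\kappa-1/\kappa(q)=-\kappa'\Delta/[\hat\kappa\kappa(q)]$, we find

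$$
\frac{\dot V}{\mu^2}\le-\frac{mQ+cv_0}{\hat\kappa}-\frac{\kappa'm\Delta^2}{\hat\kappa\kappa(q)}+C\delta-C_2(\delta+\nu|\Delta|)+C(1+C_2)\mu .
$$

The second term can be positive only if $\kappa'<0$ and $n<n^*$, or if $\kappa'>0$ and $n>n^*$. Condition (7) gives $n_->0$ in the first case and $n_+<1$ in the second. In either case Eq. (C2) implies $\nu\ge c$, so this term is at most $C\nu|\Delta|$. Fixing $C_2$ large, we obtain

$$
\dot V\le-\mu^2(cJ-C\mu),\qquad J=mQ+v_0+\nu|\Delta| .
$$

The function $J$ is continuous and nonnegative on the compact space of pairs $(n,v)$, and it vanishes only at $(n^*,v^*)$. On the set where $cJ\le2C\mu$, we therefore have $V\le\eta(\mu)$ for some $\eta(\mu)\to0$. Elsewhere, $\dot V\le-C\mu^3$.

Consequently $V$ eventually stays at or below $\eta(\mu)$, which implies $v=v^*+o(1)$. Then $\dot n=\epsilon\nu[Q(n)+o(1)]$, and eventually $n=n^*+o(1)$.

**Step 5: Convergence.** In both cases, Eq. (C1) now shows that $\rho$ eventually stays within $o(1)$ of its stationary value at $(n^*,v^*)$ and $\mu=0$. Lineages outside the support of $v^*$ have strictly smaller $g_i$ there, so $v_0$ decays exponentially.

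Let $\mathsf A$ be the Jacobian of the $(n,\rho)$ equations at this point, with $v$ frozen and $\mu=0$. It is triangular with negative diagonal; for $n^*\in\{0,1\}$ this uses nondegeneracy. Choose a Euclidean norm in which its flow strictly contracts, and put $Y=(\dot n,\dot\rho)$.

With one survivor, $\dot Y=(\mathsf A+o(1))Y+O(v_0)$, so $Y$ decays exponentially.

With two survivors, put $\zeta=g_k-g_1$ and $\xi=\log(v_k/v_1)$. Then $\dot\xi=\mu^2\zeta$, and

$$
\dot Y=(\mathsf A+o(1))Y+\mu^2(\mathbf b+o(1))\zeta+O(v_0),\qquad \dot\zeta=\mathbf a\cdot Y .
$$

Here $\mathbf a$ is a constant vector, and $\mathbf b$ is the $\xi$-derivative of the frozen vector field.

The number $-\mathbf a\cdot\mathsf A^{-1}\mathbf b$ is $d\zeta/d\xi$ along the curve of frozen equilibria. On that curve $z=q$, the level $n$ has positive derivative in $\xi$, and $\zeta=[f(\omega_k)-f(\omega_1)]/\kappa(q)$. This last expression has negative derivative at $n^*$, because $\omega_1<1/2<\omega_k$ there. Hence $\chi\equiv\mathbf a\cdot\mathsf A^{-1}\mathbf b>0$.

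For $\tilde\zeta=\zeta-\mathbf a\cdot\mathsf A^{-1}Y$, we obtain

$$
\frac{d|\tilde\zeta|}{dt}\le-\frac\chi2\mu^2|\tilde\zeta|+o(1)\|Y\|+Cv_0,\qquad
\frac{d\|Y\|}{dt}\le-c\|Y\|+C_3\mu^2|\tilde\zeta|+Cv_0 .
$$

For small $\mu$, the sum $|\tilde\zeta|+\chi\|Y\|/(4C_3)$ thus decays exponentially.

In both cases all velocities are integrable, so the orbit converges to a fixed point. Its surviving lineages are those of $v^*$, and they are the most lopsided. If $n^*\in\{0,1\}$, then $z-q$ has the required sign by nondegeneracy. The limit is therefore uninvadable. Nondegeneracy persists for small $\mu$, so the limit is the unique point of Theorem 1. This proves Theorem 3. ∎

## Appendix D: The oscillating ToC

We work in the invariant region of Step 1. The estimate (C3) holds there, since it does not use condition (7). Put

$$
\tau=\mu^2t,\qquad \xi=\log\frac{v_2}{v_1},\qquad y=\frac{\mu^2}{\epsilon}\log\frac n{1-n},\qquad \varphi(n)=f(\omega_2(n))-f(\omega_1(n)).
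$$

Then $\varphi(0)>0>\varphi(1)$ and $dy/d\tau=z-q$. By integrating Eq. (C3), we see that the change of $\xi$ over any $\tau$-interval of length $\tau_1$ differs from $\int\varphi(n)\hat\kappa^{-1}d\tau$ by at most $C(\mu^2+\mu\tau_1)$.

Fix a small $\eta>0$. Choose $\xi_0$ so that the smaller $v_i$ is below $\eta$ whenever $|\xi|\ge\xi_0-1$, and take $\mu<\eta$ small. Start from $y=0$ and $\xi=-A$, with $A$ large. Below, times are measured in $\tau$, and the $O(1)$ terms may depend on $\eta$ but not on $A$.

While $\xi\le-\xi_0$, the variable $y$ decreases at a rate bounded away from zero. So $n<\eta$ after a bounded time. From then on, $y$ has velocity $\omega_1(0)-q+O(\eta)$, and $\xi$ has mean velocity $\varphi(0)/\kappa(\omega_1(0))+O(\eta)$. When $\xi$ reaches $-\xi_0$,

$$
y=-\Big[\frac{\psi(\omega_1(0))}{\varphi(0)}+O(\eta)\Big]A+O(1).
$$

Since $|dy/d\tau|\le1$, the resource stays below $\eta$ during the bounded time that $\xi$ needs to reach $\xi_0$. Thereafter $\xi\ge\xi_0-1$, and the same velocity estimates hold with $\omega_2(0)$ in place of $\omega_1(0)$ until $n=\eta$. A further bounded time brings $y$ to $0$. At that moment,

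$$
\xi=\Big[\frac{\psi(\omega_1(0))}{\psi(\omega_2(0))}+O(\eta)\Big]A+O(1).
$$

The excursion into $y>0$ is the mirror image of this one, with the factor $\psi(\omega_2(1))/\psi(\omega_1(1))$. A full turn therefore replaces $A$ by $[\varrho+O(\eta)]A+O(1)$.

For small $\eta$ and large initial $A$, the amplitudes grow geometrically, so $y$ is unbounded in both directions. The starting points form an open subset of the transversal section $y=0$, and their orbits fill an open set. This proves Proposition 4. ∎
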